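# Adjoint Sweeping Dynamics and a High-Order Maximum Principle for Nonsmooth Polyhedral Sweeping Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal control of a sweeping process over a fixed convex polyhedron, with Lipschitzian data and measurable controls in a compact set. The endpoint is either free or constrained through a Lipschitzian mapping into a closed convex set. No constraint qualification is imposed. We prove that every local minimizer has an adjoint arc that satisfies the extended Euler–Lagrange inclusion and, outside a countable set of times, itself obeys a backward sweeping process. The moving set is the negative tangent cone to the polyhedron, and the remaining measure multiplier is nonnegative. Consequently, the maximum condition holds over the whole unbounded velocity set. Outside a countable set of times, the same arc is nonpositive on control variations of every order. These results use the convexified subdifferential in the transversality condition. For a free endpoint, a second theorem gives the Euler–Lagrange inclusion and the full maximum condition with the limiting subdifferential. Examples show that the new conditions reject nonoptimal processes accepted by the earlier ones.

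## 1 Introduction and Overview

Moreau's sweeping process describes a point that moves freely inside a convex set and is pushed back along the normal cone upon contact. We consider the following control problem $(P)$: minimize $\varphi(x(T))$ over the pairs $(x,u)\in W^{1,2}([0,T];\mathbb R^n)\times L^2([0,T];\mathbb R^d)$ satisfying

$$-\dot x(t)\in N(x(t);C)+g(x(t),u(t)),\quad u(t)\in U\ \text{ a.e.},\qquad x(0)=x_0\in C, \tag{1.1}$$

and $\phi(x(T))\in S\subset\mathbb R^l$. Here

$$C:=\{x\mid \sigma_j(x)\ge0,\ j=1,\dots,s\},\qquad \sigma_j(x):=c_j-\langle a_j,x\rangle,\qquad |a_j|=1 .$$

The endpoint is called *free* if $S=\mathbb R^l$. Given a reference trajectory $\bar x$, put

$$I(x):=\{j\mid\sigma_j(x)=0\},\qquad E_j:=\{t\in[0,T]\mid\sigma_j(\bar x(t))=0\},$$

$$K(t):=\{w\mid\langle a_j,w\rangle\ge0\text{ for all }j\in I(\bar x(t))\}.$$

Thus $K(t)$ is the negative of the tangent cone to $C$ at $\bar x(t)$.

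Mordukhovich and Nguyen [19, Theorem 6.1] treated $(P)$ with a free endpoint and a Lipschitzian perturbation, extending the smooth theory of [8]. They consider relaxed local minimizers whose controls have bounded variation, and they assume positive linear independence of the active normals. Their Euler–Lagrange inclusion involves an adjoint arc $q$ and signed measures $\gamma^j$. Under linear independence they also show that $\langle a_j,q\rangle=0$ where the $j$th face exerts a force. Their method of discrete approximations has since reached prox-regular sets and free time [5].

Penalization methods give Pontryagin's condition over $U$; see [1, 4] for smooth sets and [2, 6, 9, 15, 20] for sets with corners. In particular, Bettiol, Bruneau and Rouot [2, Theorem 2.1] obtain it together with the sign condition $\langle a_j,q\rangle\,d\gamma^j\ge0$, assuming positive linear independence and diagonal dominance of the Gram matrix. That line of work also covers curved and moving sets, which we do not consider.

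The conditions in [2, 19] leave two gaps. First, they do not fix the sign of $\langle a_j,q\rangle$ where the trajectory touches a face without pressing on it. The conventional Hamiltonian of the inclusion (1.1) may therefore equal $+\infty$ along an extremal. When the set itself is controlled, the maximum principle with that Hamiltonian is known to fail [16, Example 5.4]. Second, where the trajectory does press on a face, the relation $\langle a_j,q\rangle=0$ makes the maximum condition blind to controls acting along $a_j$. Either gap can allow the *worst* control to pass as an extremal; see Section 7.

Our main result, Theorem 6.1, addresses both gaps. For every polyhedron and every local minimizer with a measurable control, one adjoint arc satisfies the Euler–Lagrange inclusion and has the following properties.

1. Outside a countable set of times, $q(t)\in K(t)$, and the negative part of $\gamma^j$ acts only where $\langle a_j,q\rangle=0$. Each jump follows a dissipative path that meets $K(t)$.
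2. For a.e. $t$, the velocity $\dot{\bar x}(t)$ maximizes $\langle q(t),\cdot\rangle$ over the whole set $-g(\bar x(t),U)-N(\bar x(t);C)$.
3. Outside a countable set of times, $q(t)$ is nonpositive on all control variations at $t$, of any order. On regular sliding arcs with smooth data, this yields a Goh condition and a criterion for $\gamma^j\ge0$.

Theorem 6.1 convexifies the subdifferential in the transversality condition, whereas [19] does not. Theorem 6.4 keeps the limiting subdifferential for a free endpoint. It adds normality and property 2 to the multiplier conditions of [19], under weaker assumptions. We do not know whether all of Theorem 6.1 holds with the limiting subdifferential.

In the language of complementarity programming, the sign pattern in property 1 lies between M-stationarity and strong stationarity. Harder [14] found conditions of this kind for smooth finite-dimensional programs, and Brokate and Christof [3] proved strong stationarity for the scalar stop operator. High-order conditions for smooth differential equations go back to Goh [12] and Krener [18].

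The proof compares two exact trajectories by means of an adjoint equation. This equation drives $\langle a_j,q\rangle$ toward nonpositive values when the competitor touches the $j$th face, and toward nonnegative values when the reference trajectory does. Schauder's theorem then supplies a competitor that responds optimally to its own adjoint arc. Mean value inequalities and topological arguments have related uses in [7, 22]. The polyhedral estimates that we need are essentially known [10, 13, 17].

Section 2 contains the assumptions and basic definitions. Section 3 collects tools of generalized differentiation, and Section 4 proves the polyhedral estimates. Approximate optimality conditions are derived in Section 5 and the main results in Section 6. Section 7 gives a robotic application and two further examples.

## 2 Local Minimizers and Standing Assumptions

**Definition 2.1 (local minimizers).** A feasible pair $(\bar x,\bar u)$ is a *$W^{1,2}\times L^2$-local minimizer* for $(P)$ if $\varphi(\bar x(T))\le\varphi(x(T))$ for all feasible pairs $(x,u)$ with $\|\dot x-\dot{\bar x}\|_{L^2}+\|u-\bar u\|_{L^2}$ sufficiently small.

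We fix such a pair and assume the following throughout.

**(H1)** The mappings $\varphi$ and $\phi$ are Lipschitzian around $\bar x(T)$, and $S$ is closed and convex.

**(H2)** The set $U$ is nonempty and compact.

**(H3)** The mapping $g$ is Lipschitzian around each point of $\mathbb R^n\times U$, and $|g(x,u)|\le\beta(1+|x|)$ on this set for some $\beta>0$.

A *control* is a measurable function $u:[0,T]\to U$. Each control generates a unique absolutely continuous solution $x=x^u$ of (1.1); see [11, Theorem 1]. Since $\langle a_j,\dot x\rangle=0$ a.e. on the set where $\sigma_j(x)=0$, we have

$$\langle\dot x,\dot x+g(x,u)\rangle=0\quad\text{a.e.} \tag{2.1}$$

Hence $|\dot x|$ and $|\dot x+g(x,u)|$ are at most $|g(x,u)|$, and all trajectories stay in one ball. By Carathéodory's theorem for cones, there is a constant $M>0$, independent of $u$, such that

$$-\dot x=g(x,u)+\sum_j\eta^ja_j,\qquad 0\le\eta^j\le M,\qquad \eta^j\sigma_j(x)=0,\qquad|\dot x|\le M \tag{2.2}$$

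a.e., with measurable $\eta^j$. We fix such functions $\bar\eta^j$ for $(\bar x,\bar u)$.

Put $f:=(\varphi,\phi)$. After changing the data away from the relevant compact sets, we may assume that $g$ is bounded and that $g$ and $f$ are globally Lipschitzian with a constant $L$. Monotonicity of the normal cone and Gronwall's lemma give

$$\|x^u-x^{u'}\|_\infty\le Le^{LT}\|u-u'\|_{L^1}. \tag{2.3}$$

**Lemma 2.2 (localization in the control).** *There is $\varepsilon_0>0$ such that $\varphi(x^u(T))\ge\varphi(\bar x(T))$ for every control $u$ with $\|u-\bar u\|_{L^2}\le\varepsilon_0$ and $\phi(x^u(T))\in S$.*

**Proof.** It suffices to show that $u\mapsto\dot x^u$ is continuous in $L^2$. If $u_k\to u$, then $\dot x^{u_k}\to\dot x^u$ weakly by (2.2) and (2.3), while $g(x^{u_k},u_k)\to g(x^u,u)$ strongly. By (2.1), the norms $\|\dot x^{u_k}\|_{L^2}$ converge to $\|\dot x^u\|_{L^2}$. Thus the convergence is strong. $\square$

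This continuity also shows that every feasible pair is a strong limit of pairs with piecewise constant controls. The relaxed local minimizers of [19] are therefore covered by Definition 2.1.

**Definition 2.3 (control variations).** A vector $v$ is a *variation at* $t\in(0,T)$ if there is an $L^2$-continuous family of controls $u^e$, $0\le e\le e_0$, such that $u^0=\bar u$, $u^e=\bar u$ outside $[t-\rho(e),t)$ with $\rho(e)\to0$, and

$$x^{u^e}(t)=\bar x(t)+ev+o(e)\quad\text{as }e\downarrow0 .$$

No relation between $\rho(e)$ and $e$ is required. Variations of order $k$ correspond to $\rho(e)$ of size $e^{1/k}$.

## 3 Preliminaries from Generalized Differentiation

A vector $\xi$ is a *regular subgradient* of a function $F$ at $x$ if $F(x')\ge F(x)+\langle\xi,x'-x\rangle+o(|x'-x|)$. The *limiting subdifferential* $\partial F(x)$ consists of the limits of regular subgradients at points $x_k\to x$ with $F(x_k)\to F(x)$. The *limiting normal cone* $N(\cdot;U)$ is the limiting subdifferential of the indicator function of $U$.

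We use the following facts from [21]. The normal cone mapping of a closed set has a closed graph. So does $\partial F$ when $F$ is Lipschitzian, and its values are then bounded by the Lipschitz constant. Finally, $\partial(F_1+F_2)\subset\partial F_1+\partial F_2$ when $F_1$ is Lipschitzian and $F_2$ is lower semicontinuous.

Let $F:\mathbb R^n\to\mathbb R$ have Lipschitz constant $L_F$, and let $F^\delta$ be its convolution with a smooth probability density supported in the ball of radius $\delta$. Define the *secant vector*

$$D_\delta F(x,y):=\int_0^1\nabla F^\delta(y+r(x-y))\,dr .$$

It satisfies

$$|D_\delta F(x,y)|\le L_F,\qquad \big|\langle D_\delta F(x,y),x-y\rangle-F(x)+F(y)\big|\le2L_F\delta. \tag{3.1}$$

The secant vector is an average of gradients of $F$ at points within $\delta$ of the segment $[y,x]$. It is continuous in $(x,y)$ and linear in $F$. For fixed $\delta$, it is Lipschitzian in $F$ with respect to uniform distance.

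For $b,u\in U$, define

$$h_0(x,q):=\min_{u'\in U}\langle q,g(x,u')\rangle,\qquad h_1(x,q,b):=\min_{u'\in U}\big\{\langle q,g(x,u')\rangle+|u'-b|^2\big\},$$

$$\mathcal E(x,u,q):=\big\{\xi\ \big|\ (\xi,0)\in\partial\langle q,g\rangle(x,u)+\{0\}\times N(u;U)\big\}.$$

The functions $h_0,h_1$ are $L|q|$-Lipschitzian in $x$ and uniformly Lipschitzian in $(q,b)$. The set $\mathcal E(x,u,q)$ is compact.

**Lemma 3.1 (limits of subgradients).** *Let $(x_k,q_k,\xi_k)\to(x,q,\xi)$ and $u\in U$. Then $\xi\in\mathcal E(x,u,q)$ in each of the following cases.*

*(i) There are $u_k\to u$ and $w_k\to0$ such that $(\xi_k,w_k)$ is a regular subgradient at $(x_k,u_k)$ of the sum of $\langle q_k,g\rangle$ and the indicator of $\mathbb R^n\times U$.*

*(ii) We have $\xi_k=\nabla_xh_1(x_k,q_k,u)$ and $\langle q,g(x,u)\rangle=h_0(x,q)$.*

**Proof.** In case (i), write $\langle q_k,g\rangle=\langle q,g\rangle+\langle q_k-q,g\rangle$. By the sum rule, $(\xi_k,w_k)$ lies within $L|q_k-q|$ of

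$$\partial\langle q,g\rangle(x_k,u_k)+\{0\}\times N(u_k;U).$$

The first summand is bounded, so the closed graph properties give the claim.

In case (ii), let $u_k$ attain the minimum in $h_1(x_k,q_k,u)$. The point $u$ is the only minimizer in $h_1(x,q,u)$, so $u_k\to u$. On $\mathbb R^n\times U$ we have

$$\langle q_k,g(x',u')\rangle+|u'-u|^2\ge h_1(x',q_k,u),$$

with equality at $(x_k,u_k)$. Thus (i) applies with $w_k=-2(u_k-u)$. $\square$

## 4 Polyhedral Estimates

The first estimate underlies the Lipschitz continuity of polyhedral reflection maps [10]. We prove it with a Lyapunov function of the type used by Krejčí and Vladimirov [17].

**Lemma 4.1 (uniform bound).** *There is a constant $\kappa$, depending only on $a_1,\dots,a_s$, with the following property. If $\varrho\ge0$, the functions $b_j$ are integrable, and*

$$z(0)=0,\qquad\dot z=-\sum_jb_ja_j,\qquad b_j\langle a_j,z\rangle\ge-\varrho|b_j|\quad\text{a.e. for all }j,$$

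*then $|z(t)|\le\kappa\varrho$ for all $t$.*

**Proof.** By scaling, it suffices to treat $\varrho=1$. Let $X$ range over the spans of subsets of $\{a_1,\dots,a_s\}$, including $\{0\}$, and let $R_X$ be the orthogonal projector onto $X^\perp$. Let $\vartheta>0$ be the least of the numbers $|R_Xa_j|$ with $a_j\notin X$. Define nonnegative numbers $\kappa_r$ and functions $V_X,V$ by

$$\kappa_0:=0,\quad\kappa_{r+1}^2:=\kappa_r^2+\frac{(\kappa_r+2)^2}{\vartheta^2},\quad V_X(z):=\kappa_{\dim X}^2+|R_Xz|^2,\quad V:=\max_XV_X .$$

For a.e. $t$ and any $X$ attaining the maximum at $z(t)$,

$$\frac d{dt}V(z)=-2\sum_{a_j\notin X}b_j\langle a_j,R_Xz\rangle .$$

Put $r=\dim X$. The inequality $V_X\ge V_{\{0\}}$ gives $|z-R_Xz|\le\kappa_r$. For $a_j\notin X$, the inequality $V_X\ge V_{X+\mathbb Ra_j}$ gives

$$\frac{\langle a_j,R_Xz\rangle^2}{|R_Xa_j|^2}\ge\kappa_{r+1}^2-\kappa_r^2,\quad\text{hence}\quad|\langle a_j,R_Xz\rangle|\ge\kappa_r+2 .$$

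If $b_j>0$, then $\langle a_j,R_Xz\rangle\ge-1-\kappa_r$, so this number is positive. Similarly, it is negative if $b_j<0$. Thus $V(z(t))$ does not increase, and $|z|^2\le V(z)\le V(0)\le\kappa_n^2$. $\square$

The dual estimate is a continuous-time counterpart of the absolute convergence of products of projections [13].

**Lemma 4.2 (variation of adjoint arcs).** *Let $\xi\in L^1$, let $\alpha_j\in L^\infty$ be nonnegative, and let*

$$\dot q=\xi+\sum_j\alpha_j\langle a_j,q\rangle a_j,\qquad|\xi|\le L|q|\quad\text{a.e.} \tag{4.1}$$

*Then $|q(t)|^2-2\int_0^t\langle q,\xi\rangle$ is nondecreasing, and*

$$|q(t)|\le e^{L(T-t)}|q(T)|,\qquad\sum_j\int_0^T\alpha_j|\langle a_j,q\rangle|\,dt\le\kappa e^{LT}|q(T)|. \tag{4.2}$$

**Proof.** Multiplying (4.1) by $q$ gives the monotonicity and the first estimate. For the second, solve the linear equation

$$\dot z=-\sum_j\alpha_j\big(\langle a_j,z\rangle-\operatorname{sign}\langle a_j,q\rangle\big)a_j,\qquad z(0)=0 .$$

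Lemma 4.1 with $\varrho=1$ gives $|z|\le\kappa$. Moreover,

$$\frac d{dt}\langle q,z\rangle=\langle\xi,z\rangle+\sum_j\alpha_j|\langle a_j,q\rangle| .$$

The sum in (4.2) is therefore at most $\kappa(|q(T)|+\int_0^T|\xi|)\le\kappa e^{LT}|q(T)|$. $\square$

## 5 Approximate Necessary Conditions

Put $\Sigma:=(-\infty,\varphi(\bar x(T))]\times S$. Gradients below are taken at the points where they exist.

**Theorem 5.1 (approximate multipliers).** *Let $v_1,\dots,v_m$ be variations at distinct times $t_1,\dots,t_m$, let $D\subset[0,T]$ be finite, and let $\varepsilon>0$. Then there are a unit vector $\Lambda\in\mathbb R^{1+l}$ and functions $q,\xi,\alpha_j$ as in Lemma 4.2 with the following properties.*

**(a)** *$\alpha_j(t)=0$ whenever $\sigma_j(\bar x(t))>\varepsilon$.*

**(b)** *$\Lambda$ is normal to $\Sigma$ at a point within $\varepsilon$ of $f(\bar x(T))$, and*
$$-q(T)\in\overline{\operatorname{co}}\,\{\nabla f(x)^*\Lambda\mid|x-\bar x(T)|\le\varepsilon\}.$$

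**(c)** *Outside a set of measure at most $\varepsilon$, the vector $\xi(t)$ lies within $\varepsilon$ of*
$$\overline{\operatorname{co}}\,\{\nabla_xh_1(x,q(t),\bar u(t))\mid|x-\bar x(t)|\le\varepsilon\}.$$

**(d)** $\displaystyle\int_0^T\Big(\langle q,g(\bar x,\bar u)\rangle-h_0(\bar x,q)+\sum_j\bar\eta^j|\langle a_j,q\rangle|\Big)dt\le\varepsilon$.

**(e)** *$\langle q(t_i),v_i\rangle\le\varepsilon$ for $i=1,\dots,m$.*

**(f)** *For each $t\in D$ there is $t'$ with $|t'-t|\le\varepsilon$ and $\langle a_j,q(t')\rangle\ge-\varepsilon$ for all $j\in I(\bar x(t))$.*

**Proof.** Take a small $\theta>0$ and put

$$\delta:=\theta^2,\qquad h:=(1-\theta)h_1+\theta h_0,\qquad\Delta:=T(\operatorname{diam}U)^2 .$$

The symbols $O$ and $o$ refer to $\theta\downarrow0$. They are uniform in all the choices made below.

**Step 1:** *Comparison arcs.* Let $u_i^e$ be the family that generates $v_i$. Choose $\rho=o(1)$ so that $u_i^e=\bar u$ outside $W_i:=[t_i-\rho,t_i)$ for all $e\le\theta$. For small $\theta$, the windows $W_i$ have disjoint closures in $(0,T)$.

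Given $e=(e_1,\dots,e_m)\in[0,\theta]^m$, let $(y,\hat u)$ equal $(x^{u_i^{e_i}},u_i^{e_i})$ on $W_i$ and $(\bar x,\bar u)$ elsewhere. The arc $y$ takes values in $C$. Between the times $t_i$, the pair $(y,\hat u)$ satisfies (2.2) with multipliers $\hat\eta^j$, which we take equal to $\bar\eta^j$ outside the windows. The only jumps of $y$ are

$$y(t_i-)-y(t_i)=e_iv_i+o(\theta). \tag{5.1}$$

The mapping $e\mapsto(y,\hat u)$ is continuous into $L^\infty\times L^2$, and $\|y-\bar x\|_\infty+\|\hat u-\bar u\|_{L^2}=o(1)$.

Let $\Omega$ be the set of triples $\omega=(x,q,e)$ such that:

- $x:[0,T]\to C$ is $M$-Lipschitzian with $x(0)=x_0$;
- $q$ is bounded by $Le^{LT}$ and Lipschitzian with constant $(L+s\delta^{-2})Le^{LT}$;
- $e\in[0,\theta]^m$.

This set is convex and compact in the uniform norm.

**Step 2:** *A continuous control response.* For $\omega\in\Omega$ and a control $u$, put

$$A(\omega,u):=\int_0^T\langle q,g(x,u)\rangle\,dt,\qquad B(\omega,u):=\int_0^T|u-\hat u|^2dt .$$

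We construct controls $u(\omega)$, depending continuously on $\omega$ in $L^2$, such that

$$A(\omega,u(\omega))+\big(B(\omega,u(\omega))-\theta\Delta\big)^+\le\int_0^Th(x,q,\hat u)\,dt+3\delta. \tag{5.2}$$

By measurable selection, each $\omega$ admits controls $u',u''$ with

$$A(\omega,u')+B(\omega,u')=\int_0^Th_1(x,q,\hat u)\,dt,\qquad A(\omega,u'')=\int_0^Th_0(x,q)\,dt .$$

With $u',u''$ fixed, these equalities hold up to $\delta$ in a neighborhood of $\omega$. Choose a finite subcover, with controls $u_r',u_r''$, and a subordinate partition of unity $\beta_r(\omega)$.

Divide $[0,T]$ into equal cells. Divide each cell into consecutive pieces of relative lengths $(1-\theta)\beta_r(\omega)$ and $\theta\beta_r(\omega)$, on which we use $u_r'$ and $u_r''$, respectively. The resulting control $u(\omega)$ is continuous in $\omega$.

As the cells shrink, $A(\omega,u(\omega))$ and $B(\omega,u(\omega))$ converge to the corresponding weighted averages, uniformly in $\omega$. Indeed, for a continuous integrand the convergence is uniform in the weights. By density, it is then uniform over any compact family of integrands in $L^1$. Our integrands form such a family because they depend continuously on $\omega\in\Omega$.

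Fix the cells so that both errors are at most $\delta$. With $B':=(1-\theta)\sum_r\beta_r(\omega)B(\omega,u_r')\ge0$, we obtain

$$A(\omega,u(\omega))+B'\le\int_0^Th(x,q,\hat u)\,dt+2\delta,\qquad B(\omega,u(\omega))\le B'+\theta\Delta+\delta .$$

These inequalities imply (5.2).

**Step 3:** *The adjoint response and a fixed point.* Put $\Sigma_\delta:=\Sigma-(\delta,0)$, and let $\Pi$ be the projection onto this closed convex set. By Lemma 2.2, the compact set

$$\{f(x^{u(\omega)}(T))\mid\omega\in\Omega,\ \|u(\omega)-\bar u\|_{L^2}\le\varepsilon_0\}$$

does not meet $\Sigma_\delta$. Hence all its points have distance at least some $d_0>0$ from $\Sigma_\delta$. Define the continuous mapping

$$\Lambda(Y):=\frac{Y-\Pi Y}{\max\{|Y-\Pi Y|,d_0\}} .$$

Since $f(\bar x(T))-(\delta,0)\in\Sigma_\delta$, we have for every $Y$

$$|\Lambda(Y)|\le1,\qquad\langle\Lambda(Y),Y-f(\bar x(T))\rangle\ge-\delta. \tag{5.3}$$

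Let $\chi(r):=\delta^{-2}\min\{1,(2-r/\delta)^+\}$. Thus $\chi=\delta^{-2}$ for $r\le\delta$, and $\chi=0$ for $r\ge2\delta$. Write $r^-:=\max\{-r,0\}$. Given $\omega=(x,q,e)$, put $\Lambda:=\Lambda(f(x(T)))$ and solve backward in time

$$\begin{aligned}\dot w&=D_\delta[h(\cdot,w,\hat u)](x,y)+\sum_j\Big(\chi(\sigma_j(x))\langle a_j,w\rangle^+-\chi(\sigma_j(y))\langle a_j,w\rangle^-\Big)a_j,\\ w(T)&=-D_\delta\langle\Lambda,f\rangle(x(T),\bar x(T)).\end{aligned} \tag{5.4}$$

The right-hand side is uniformly Lipschitzian in $w$ and continuous in $(x,y,\hat u)$. Hence $w$ is unique and depends continuously on $\omega$. Equation (5.4) has the form (4.1), with $\xi$ equal to its first term and

$$\alpha_j:=\chi(\sigma_j(x))\ \text{ if }\langle a_j,w\rangle>0,\qquad\alpha_j:=\chi(\sigma_j(y))\ \text{ otherwise}.$$

As $|w(T)|\le L$, Lemma 4.2 shows that $w$ obeys the bounds imposed on $q$ in the definition of $\Omega$. Therefore

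$$(x,q,e)\mapsto\Big(x^{u(\omega)},\ w,\ \big(\theta\min\{1,\langle q(t_i),v_i\rangle^+\}\big)_{i=1}^m\Big)$$

maps $\Omega$ continuously into itself. By Schauder's theorem it has a fixed point $\omega=(x,q,e)$. Put $u:=u(\omega)$, and let $\eta^j$ be the multipliers in (2.2) for $(x,u)$.

**Step 4:** *The comparison inequality.* Put $z:=x-y$, $\pi_j:=\langle a_j,q\rangle$, and

$$\dot\mu^j:=\chi(\sigma_j(x))\pi_j^+,\qquad\dot\nu^j:=\chi(\sigma_j(y))\pi_j^- .$$

By (4.2),

$$\sum_j\int_0^T(\dot\mu^j+\dot\nu^j)\,dt\le\kappa Le^{LT}. \tag{5.5}$$

Since $\langle a_j,z\rangle=\sigma_j(y)-\sigma_j(x)$, we have a.e.

$$\begin{aligned}\frac d{dt}\langle q,z\rangle={}&\langle\xi,z\rangle-\langle q,g(x,u)\rangle+\langle q,g(y,\hat u)\rangle\\&+\sum_j\Big[(\dot\mu^j-\dot\nu^j)(\sigma_j(y)-\sigma_j(x))-\pi_j\eta^j+\pi_j\hat\eta^j\Big].\end{aligned} \tag{5.6}$$

By (3.1) and the inequality $h_1(y,q,\hat u)\le\langle q,g(y,\hat u)\rangle$, the first line on the right is at least

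$$h(x,q,\hat u)-\langle q,g(x,u)\rangle+\theta\big(\langle q,g(y,\hat u)\rangle-h_0(y,q)\big)-2L|q|\delta .$$

To estimate the second line, recall that $\sigma_j(x),\sigma_j(y)\ge0$. Furthermore, $\dot\mu^j>0$ forces $\sigma_j(x)\le2\delta$, and $\dot\nu^j>0$ forces $\sigma_j(y)\le2\delta$. Hence

$$(\dot\mu^j-\dot\nu^j)(\sigma_j(y)-\sigma_j(x))\ge-2\delta(\dot\mu^j+\dot\nu^j).$$

Where $\eta^j>0$ we have $\pi_j^+=\delta^2\dot\mu^j$, and where $\hat\eta^j>0$ we have $\pi_j^-=\delta^2\dot\nu^j$. Thus

$$-\pi_j\eta^j\ge-M\delta^2\dot\mu^j,\qquad\pi_j\hat\eta^j\ge|\pi_j|\hat\eta^j-2M\delta^2\dot\nu^j .$$

At the endpoints, $z(0)=0$, while (3.1), (5.3) and (5.4) give $\langle q(T),z(T)\rangle\le(1+2L)\delta$. Integrate (5.6), add the jumps given by (5.1), and use (5.2) and (5.5). The result is

$$\begin{aligned}&\big(\|u-\hat u\|_{L^2}^2-\theta\Delta\big)^++\theta\int_0^T\big(\langle q,g(y,\hat u)\rangle-h_0(y,q)\big)dt\\&\qquad+\sum_j\int_0^T\hat\eta^j|\pi_j|\,dt+\sum_ie_i\langle q(t_i),v_i\rangle\le o(\theta).\end{aligned} \tag{5.7}$$

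Every term on the left is nonnegative; for the last sum this follows from the fixed point equation for $e$. The bound on the right does not depend on $d_0$.

**Step 5:** *Verification of* (a)–(f). By (5.7), $\|u-\bar u\|_{L^2}=o(1)$, and so $\|x-\bar x\|_\infty=o(1)$. For small $\theta$, the choice of $d_0$ therefore gives $|\Lambda|=1$.

Properties (a)–(c) follow from (5.4), because $x$ and $y$ are uniformly close to $\bar x$ and the windows have total length $o(1)$. Dividing (5.7) by $\theta$ gives (d) and (e).

Finally, let $t\in D$. For small $\theta$, one of the intervals $[t,t+\delta/M]$ and $[t-\delta/M,t]$ lies in $[0,T]$ and misses the windows. On that interval $\sigma_j(y)\le\delta$, and hence $\pi_j^-=\delta^2\dot\nu^j$, for all $j\in I(\bar x(t))$. By (5.5), the mean of $\sum_{j\in I(\bar x(t))}\pi_j^-$ over the interval is $O(\delta)$. This proves (f). $\square$

## 6 Optimality Conditions for Nonsmooth Sweeping Processes

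**Theorem 6.1 (adjoint sweeping dynamics and high-order maximum principle).** *Let $(\bar x,\bar u)$ be a $W^{1,2}\times L^2$-local minimizer for $(P)$ under* (H1)–(H3). *Then there exist $\lambda\ge0$, $\zeta\in N(\phi(\bar x(T));S)$, a Lipschitzian arc $p$, and finite nonnegative Borel measures $\mu^j,\nu^j$ concentrated on $E_j$ for which the conditions below hold. In them,*

$$\gamma^j:=\mu^j-\nu^j,\qquad q(t):=p(t)-\sum_j\gamma^j((t,T])\,a_j, \tag{6.1}$$

*and $Z$ is the at most countable set of atoms of $\sum_j(\mu^j+\nu^j)$.*

- **Extended Euler–Lagrange inclusion:**
$$\dot p(t)\in\operatorname{co}\mathcal E(\bar x(t),\bar u(t),q(t))\quad\text{a.e.} \tag{6.2}$$

- **Adjoint sweeping conditions:**
$$q(t)\in K(t)\ \text{ for all }t\notin Z,\qquad\langle a_j,q(t)\rangle=0\ \text{ for }\nu^j\text{-a.e. }t\notin Z. \tag{6.3}$$

- **Jump conditions:** *For each $t\in Z$ with $t>0$ there are Lipschitzian functions $G^j$ on $[0,1]$, $j\in I(\bar x(t))$, with $G^j(0)=0$ and $G^j(1)=\gamma^j(\{t\})$. The path $Q:=q(t-)+\sum_jG^ja_j$ from $q(t-)$ to $q(t)$ satisfies*
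$$\dot G^j\langle a_j,Q\rangle\ge0\ \text{ a.e. for each }j,\qquad Q([0,1])\cap K(t)\ne\emptyset. \tag{6.4}$$

- **Maximization over the whole velocity set:**
$$\langle q(t),\dot{\bar x}(t)\rangle=\max\big\{\langle q(t),v\rangle\ \big|\ -v\in g(\bar x(t),U)+N(\bar x(t);C)\big\}\quad\text{a.e.} \tag{6.5}$$

- **High-order conditions:** *For all $t\in(0,T)$ outside an at most countable set,*
$$\langle q(t),v\rangle\le0\quad\text{for every variation }v\text{ at }t. \tag{6.6}$$

- **Transversality condition:**
$$-p(T)\in\operatorname{co}\partial\big(\lambda\varphi+\langle\zeta,\phi\rangle\big)(\bar x(T)). \tag{6.7}$$

- **Dissipation estimates:** *The function $|q(t)|^2-2\int_0^t\langle q,\dot p\rangle$ is nondecreasing, and*
$$\sum_j(\mu^j+\nu^j)([0,T])\le\kappa e^{LT}|p(T)|.$$

- **Nontriviality:** *$\lambda^2+|\zeta|^2=1$. In particular, $\lambda=1$ if the endpoint is free.*

**Proof.** We pass to the limit in Theorem 5.1.

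**Step 1:** *Choice of times and variations.* Let $D_\infty\subset[0,T]$ be a countable set that contains a dense subset of $\{t\mid I(\bar x(t))=I\}$ for each $I\subset\{1,\dots,s\}$.

Let $\mathcal V$ be the set of pairs $(t,v)$ such that $v$ is a variation at $t$. Go through a countable base of open sets $O\subset(0,T)\times\mathbb R^n$. If $O\cap\mathcal V$ contains pairs with infinitely many different times, select one whose time has not yet been used. Otherwise, put its finitely many times into a set $Z'$. We obtain an at most countable set $Z'$ and pairs $(t_i,v_i)\in\mathcal V$ with distinct times. Their closure contains every $(t,v)\in\mathcal V$ with $t\notin Z'$.

Apply Theorem 5.1 to the first $k$ pairs, the first $k$ points of $D_\infty$, and $\varepsilon=2^{-k}$. Denote the resulting objects by $\Lambda_k,q_k,\xi_k,\alpha_{jk}$. By (b) and (4.2), the functions $q_k$ and $\xi_k$ are uniformly bounded. Along a subsequence, $\Lambda_k\to(\lambda,\zeta)$ and $\xi_k\to\xi$ weak$^*$ in $L^\infty$.

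**Step 2:** *Convergence of the adjoint graphs.* Put

$$\mu_k^j(t):=\int_0^t\alpha_{jk}\langle a_j,q_k\rangle^+,\qquad\nu_k^j(t):=\int_0^t\alpha_{jk}\langle a_j,q_k\rangle^- .$$

The numbers $\ell_k:=T+\sum_j(\mu_k^j+\nu_k^j)(T)$ are bounded by (4.2). Define the increasing bijection $\tau_k:[0,1]\to[0,T]$ by

$$\tau_k(r)+\sum_j(\mu_k^j+\nu_k^j)(\tau_k(r))=\ell_kr. \tag{6.8}$$

The functions $\tau_k$, $\mu_k^j\circ\tau_k$, $\nu_k^j\circ\tau_k$ and $q_k\circ\tau_k$ have a common Lipschitz constant. Along a subsequence they converge uniformly to functions $\tau$, $\hat\mu^j$, $\hat\nu^j$ and $\hat q$, and

$$\hat q(r)=\hat q(0)+\int_0^{\tau(r)}\xi\,dt+\sum_j(\hat\mu^j-\hat\nu^j)(r)\,a_j .$$

By uniform convergence and (a),

$$\begin{aligned}&\hat\mu^j\text{ is locally constant where }\langle a_j,\hat q\rangle<0\text{ or }\tau\notin E_j,\\&\hat\nu^j\text{ is locally constant where }\langle a_j,\hat q\rangle>0\text{ or }\tau\notin E_j.\end{aligned} \tag{6.9}$$

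Let $\mu^j,\nu^j$ be the images of $d\hat\mu^j,d\hat\nu^j$ under $\tau$. They are concentrated on $E_j$. Put $p(t):=\hat q(1)-\int_t^T\xi$, and write $\tau^{-1}(t)=[r^-(t),r^+(t)]$. Then (6.1) gives

$$q(t)=\hat q(r^+(t)),\qquad q(t-)=\hat q(r^-(t))\quad(t>0).$$

The limit of (6.8) shows that $r^-(t)<r^+(t)$ exactly when $t\in Z$.

Every cluster point of a sequence $(t_k',q_k(t_k'))$ belongs to the compact set

$$\mathcal G:=\{(\tau(r),\hat q(r))\mid0\le r\le1\}.$$

For $t\notin Z$, the only point of $\mathcal G$ over $t$ is $(t,q(t))$. In particular, $q_k(t)\to q(t)$ for such $t$. We also have $q_k(T)\to q(T)=p(T)$.

**Step 3:** *Adjoint sweeping and jump conditions.* By (f), for each $t\in D_\infty$ there is $w\in K(t)$ with $(t,w)\in\mathcal G$. Every $t\in[0,T]$ is a limit of points of $D_\infty$ with the same active set. Since $\mathcal G$ is compact, the same assertion holds for all $t$.

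For $t\notin Z$, this says that $q(t)\in K(t)$. By (6.9), $\langle a_j,q(t)\rangle\le0$ for $\nu^j$-a.e. $t\notin Z$, and (6.3) follows.

For $t\in Z$, rescale $[r^-(t),r^+(t)]$ to $[0,1]$ and let $G^j$ be the increment of $\hat\mu^j-\hat\nu^j$ from $r^-(t)$. The path $Q$ is then the rescaled restriction of $\hat q$. It meets $K(t)$, and (6.9) gives the inequalities in (6.4).

**Step 4:** *High-order conditions.* By (e), for each $i$ there is $(t_i,w_i)\in\mathcal G$ with $\langle w_i,v_i\rangle\le0$. Let $v$ be a variation at $t\notin Z\cup Z'$. By Step 1, $(t,v)$ is a limit of pairs $(t_i,v_i)$. The corresponding vectors $w_i$ converge to $q(t)$, which proves (6.6).

**Step 5:** *Maximization and Euler–Lagrange conditions.* Dominated convergence in (d) gives

$$\langle q,g(\bar x,\bar u)\rangle=h_0(\bar x,q),\qquad\bar\eta^j\langle a_j,q\rangle=0\quad\text{a.e.} \tag{6.10}$$

Thus $\langle q,\dot{\bar x}\rangle=-h_0(\bar x,q)$ a.e. By (6.3), $\langle q(t),\cdot\rangle$ is nonnegative on $N(\bar x(t);C)$ for a.e. $t$. These two facts yield (6.5).

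By the Borel–Cantelli lemma, almost every $t$ satisfies (c) for all large $k$. Lemma 3.1(ii) and (6.10) then show that the distance from $\xi_k(t)$ to the compact convex set $\operatorname{co}\mathcal E(\bar x(t),\bar u(t),q(t))$ tends to zero a.e. Mazur's theorem gives (6.2).

**Step 6:** *The remaining conditions.* By (b), $(\lambda,\zeta)$ is a unit vector in

$$N(f(\bar x(T));\Sigma)=\mathbb R_+\times N(\phi(\bar x(T));S).$$

If $x_k\to\bar x(T)$, every cluster point of $\nabla f(x_k)^*\Lambda_k$ belongs to $\partial(\lambda\varphi+\langle\zeta,\phi\rangle)(\bar x(T))$. Hence (b) also gives (6.7).

The bound on the measures follows from (4.2). The monotonicity in Lemma 4.2 passes to the limit on $([0,T]\setminus Z)\cup\{T\}$, because $q_k\to q$ in $L^1$ and $\xi_k\to\dot p$ weak$^*$. Right continuity extends it to $[0,T]$. $\square$

Condition (6.5) contains Pontryagin's condition over $U$. It also gives $\eta^j\langle a_j,q\rangle=0$ for *every* representation (2.2) of the optimal velocity, without linear independence.

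By (6.3), the following inclusion holds in the sense of measures outside $Z$:

$$dq-\dot p\,dt-\sum_ja_j\,d\mu^j\in N(q(t);K(t)).$$

In reversed time, this is a sweeping process with moving set $K(t)$. It is perturbed by the Euler–Lagrange term and by nonnegative measures of the kind familiar from state constraints.

The discrete conditions in [19, Theorem 5.3] have the M-stationary sign pattern: $\gamma^j$ is nonnegative, free, or zero according as $\langle a_j,q\rangle$ is positive, zero, or negative. That pattern is absent from the continuous-time theorem there. Condition (6.3) recovers it outside $Z$ and also excludes the third alternative.

**Corollary 6.2 (left limits at nonobtuse corners).** *Let $t>0$, and suppose that $\langle a_i,a_j\rangle\le0$ for all distinct $i,j\in I(\bar x(t))$. Then $q(t-)\in K(t)$. If $I(\bar x(t))=\{j\}$, then*

$$0\le\langle a_j,q(t-)\rangle\le\langle a_j,q(t)\rangle^+ .$$

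**Proof.** Only the case $t\in Z$ needs proof. Let $Q'$ be the projection of $Q$ onto $K(t)$. Then $Q-Q'=-\sum_ib_ia_i$ with $b_i\ge0$ and $b_i\langle a_i,Q'\rangle=0$, and

$$\frac12\frac d{dr}|Q-Q'|^2=\sum_j\dot G^j\langle a_j,Q-Q'\rangle .$$

If $b_j>0$, the $j$th term equals $\dot G^j\langle a_j,Q\rangle\ge0$. If $b_j=0$, then $0\le\langle a_j,Q-Q'\rangle\le\langle a_j,Q\rangle$, so the term is again nonnegative. The distance from $Q$ to $K(t)$ is thus nondecreasing. It vanishes somewhere, and hence at $r=0$. With one active index, $|\langle a_j,Q\rangle|$ is nondecreasing, which gives the upper bound. $\square$

Next we make (6.6) explicit. Call an open interval $J\subset(0,T)$ a *regular sliding arc* if, on $J$:

- the control $\bar u$ is continuous, and $g$ is $C^1$ around each point $(\bar x(t),\bar u(t))$;
- the active set $I=I(\bar x(t))$ is constant;
- the reaction $-(\mathrm{Id}-P)g(\bar x(t),\bar u(t))$ lies in the relative interior of $N(\bar x(t);C)$.

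Here $P$ is the orthogonal projector onto $\{a_j\mid j\in I\}^\perp$. Nothing is added to the standing assumptions outside $J$.

**Corollary 6.3 (Goh and lift-off conditions).** *On every regular sliding arc $J$, the multipliers of Theorem 6.1 have the following properties.*

*(i) If $g(x,u)=g_0(x)+\sum_iu^ig_i(x)$ and $\bar u(t)\in\operatorname{int}U$ on $J$, then the Lie brackets of the projected fields satisfy*

$$\langle q(t),[Pg_i,Pg_k](\bar x(t))\rangle=0\quad\text{for }t\in J,\ 1\le i,k\le d .$$

*(ii) Let $I=\{j\}$. Suppose that a continuous $\tilde u:J\to U$ satisfies $Pg(x,\tilde u(t))=Pg(x,\bar u(t))$ for all $x$ and $\langle a_j,g(\bar x(t),\tilde u(t))\rangle>0$ on $J$. Then $\gamma^j\ge0$ on $J$.*

**Proof.** Fix $t\in J$. In both parts, $x$ is the perturbed trajectory and $z:=x-\bar x$.

(i) Take $i\ne k$ and a small $c>0$. Define a loop $w:[0,1]\to\mathbb R^d$ by

$$w^i(\tau)=\pm c\sin2\pi\tau,\qquad w^k(\tau)=c(\cos2\pi\tau-\cos4\pi\tau),$$

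with all other components zero. Then $w(0)=w(1)=0$, $\int_0^1w=0$, and $\int_0^1w^k\dot w^i=\pm\pi c^2$. For $\tau\in[t-r,t)$, add $\dot w((\tau-t+r)/r)$ to $\bar u(\tau)$.

By the relative interior assumption, for small $c$ and $r$ the solution of $\dot x=-Pg(x,u)$ on this interval solves (1.1). Put $F_b:=-Pg_b$. Then

$$z(\tau)=r\sum_bw^b\Big(\frac{\tau-t+r}{r}\Big)F_b(\bar x(t))+O(r^2).$$

Insert this into the equation for $\dot z$ and expand the fields at $\bar x(t)$. The terms linear in $w$ integrate to zero, leaving

$$z(t)=\pm\pi c^2r^2(\nabla F_i\,F_k-\nabla F_k\,F_i)(\bar x(t))+o(r^2).$$

Both signs of the bracket are therefore variations. The claim follows from (6.6) and the right continuity of $q$.

(ii) Put $b:=\langle a_j,g(\bar x(t),\tilde u(t))\rangle>0$ and $\eta:=-\langle a_j,g(\bar x(t),\bar u(t))\rangle>0$. Fix $c>1+b/\eta$, and use $\tilde u$ on $[t-cr,t-cr+r)$.

The slack $\sigma_j(x)$ first grows at the rate $b+o(1)$. It then decreases at the rate $\eta+o(1)$, reaches zero before time $t$, and stays there. Its integral over $[t-cr,t]$ is $c'r^2+o(r^2)$, where $c':=b(1+b/\eta)/2$.

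Let $A:=\nabla_xg(\bar x(t),\bar u(t))$. We have $z=Pz-\sigma_j(x)a_j$ and $P\dot z=-PAz+o(r)$. Hence $Pz=O(r^2)$ and

$$z(t)=c'r^2PAa_j+o(r^2).$$

Thus $PAa_j$ is a variation at $t$. By (6.10), $\langle a_j,q\rangle=0$ on $J$, so (6.6) gives $\langle a_j,\dot p\rangle=\langle q,Aa_j\rangle\le0$ a.e. Finally, $0=d\langle a_j,q\rangle=\langle a_j,\dot p\rangle\,dt+d\gamma^j$ on $J$. $\square$

The convex hull in (6.7) is immaterial when the subdifferential is convex, as it is for a free endpoint and a smooth or convex cost. The next theorem avoids it for every Lipschitzian cost.

**Theorem 6.4 (limiting transversality).** *Let $(\bar x,\bar u)$ be a $W^{1,2}\times L^2$-local minimizer for $(P)$ with a free endpoint under* (H1)–(H3). *Then there are a Lipschitzian arc $p$ and finite signed measures $\gamma^j$ concentrated on $E_j$ such that* (6.2) *and* (6.5) *hold with $q$ defined as in* (6.1), *and $-p(T)\in\partial\varphi(\bar x(T))$.*

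**Proof.** We use the following case of [23, Theorem 10.3.1]. Let $\bar X$ be a $W^{1,1}$-local minimizer of a Lipschitzian cost $\Phi(X(T))$ subject to

$$\dot X\in F(t,X),\qquad X(0)\in X_0,\qquad k(t,X(t))\le0 .$$

Suppose that $X_0$ is closed, $F$ is measurable with nonempty compact values, $k$ is upper semicontinuous, and $F$ and $k$ are Lipschitzian in $X$ uniformly in $t$. Then there are $\lambda\ge0$, an absolutely continuous arc $\mathbf p$, and a finite measure $\varpi\ge0$, not all zero, together with a Borel function $\Gamma$, such that $\mathbf q(t):=\mathbf p(t)+\int_{[0,t]}\Gamma\,d\varpi$ satisfies:

- $\dot{\mathbf p}\in\operatorname{co}\{\Xi\mid(\Xi,\mathbf q)\in N((\bar X,\dot{\bar X});\operatorname{gph}F(t,\cdot))\}$ a.e.;
- $\dot{\bar X}$ maximizes $\langle\mathbf q,\cdot\rangle$ over $F(t,\bar X)$ a.e.;
- $\mathbf p(0)\in N(\bar X(0);X_0)$ and $-\mathbf q(T)\in\lambda\partial\Phi(\bar X(T))$;
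- for $\varpi$-a.e. $t$, $\Gamma(t)$ is a convex combination of limits of gradients $\nabla_Xk(t_i,X_i)$ with $(t_i,X_i)\to(t,\bar X(t))$ and $k(t_i,X_i)>0$.

Take $X=(y,b,e)\in\mathbb R^n\times\mathbb R^d\times\mathbb R$ and $X_0=\{x_0\}\times\{0\}\times\mathbb R_+$. Let $F$ describe the system

$$\dot y=-g(y,u)-\sum_j\tilde\eta^ja_j,\quad\dot b=u,\quad\dot e=0,\qquad u\in U,\quad0\le\tilde\eta^j\le(M+1)\mathbf 1_{E_j}(t).$$

Put $k:=\max_jk_j-e$, where $k_j:=|\sigma_j(y)|$ for $t\in E_j$ and $k_j:=-\sigma_j(y)$ otherwise. This function is upper semicontinuous because the sets $E_j$ are closed.

Consider a feasible arc, and let $x:=x^u$ have multipliers $\eta^j$. If $\tilde\eta^j>\eta^j$, then $\sigma_j(y)\le e$, so $\langle a_j,y-x\rangle\ge-e$. If $\tilde\eta^j<\eta^j$, then $\sigma_j(x)=0$, so $\langle a_j,y-x\rangle\le e$. Apply Lemma 4.1 on $[0,t]$ to

$$z:=y-x+\int_0^{\,\cdot}\big(g(y,u)-g(x,u)\big),\qquad\varrho:=e+L\int_0^t|y-x| .$$

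It gives $|y(t)-x(t)|\le\kappa e+(\kappa+1)L\int_0^t|y-x|$. By Gronwall's lemma, $\|y-x\|_\infty\le\kappa'e$ for a constant $\kappa'$. Lemma 2.2 now shows that $(\bar x,\int_0^\cdot\bar u,0)$ is a $W^{1,1}$-local minimizer for $\Phi:=\varphi(y)+L\kappa'e$.

Apply the quoted theorem, and let $q$ be the $y$-component of $\mathbf q$. We have

$$\Gamma(t)\in\operatorname{co}\{\pm a_j\mid j\in I(\bar x(t))\}\times\{0\}\times\{-1\}.$$

Hence the $b$-component of $\mathbf q$ vanishes, and $q$ has the form (6.1) with $\gamma^j$ concentrated on $E_j$.

Let $(\xi,q',w)$ be a regular normal to the graph in the variables $(y,\dot y,\dot b)$. Testing it with $\tilde\eta$ fixed shows that $(\xi,w)$ is a regular subgradient of the sum of $\langle q',g\rangle$ and the indicator of $\mathbb R^n\times U$. Lemma 3.1(i) therefore gives (6.2).

The maximum condition separates in $u$ and the $\tilde\eta^j$. Since $\bar\eta^j\le M$, it yields (6.10) and $\langle a_j,q\rangle\ge0$ a.e. on $E_j$. This proves (6.5).

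Finally, the $e$-component of $\mathbf p$ is a constant $p^e\le0$ satisfying $\varpi([0,T])-p^e=\lambda L\kappa'$. If $\lambda=0$, then $\varpi=0$, $p^e=0$ and $q(T)=0$. The bound $|\dot q|\le L|q|$ then makes all multipliers vanish, which is impossible. We may thus take $\lambda=1$. $\square$

Theorem 6.4 contains the multiplier conditions of [19, Theorem 6.1], with $\lambda=1$. Indeed, (6.2) and measurable selection give a bounded measurable $\psi$ such that

$$(\dot p,-\psi)\in\operatorname{co}\partial\langle q,g\rangle(\bar x,\bar u),\qquad\psi\in\operatorname{co}N(\bar u;U)\quad\text{a.e.}$$

The maximization conditions in [19] are deduced there from the second inclusion, and the terminal normal multipliers can be taken to be zero.

## 7 An Application to Robotics and Further Examples

All endpoints in this section are free.

**Example 7.1 (a robot pushing a row of loads).** A robot and $n-1\ge1$ passive loads stand in contact on a line. The robot is driven forward with spontaneous speed $|u|$, and the aim is to advance the front load. After subtracting the diameters from the positions, the data are

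$$C=\{x^1\le\dots\le x^n\},\quad x_0=0,\quad g(x,u)=-|u|\mathbf e_1,\quad U=[-1,1],\quad\varphi(x)=-x^n,$$

where $\mathbf e_i$ are the coordinate vectors. Each trajectory has $x^i(t)=\frac1n\int_0^t|u|$, so all constraints stay active.

The worst control is $u\equiv0$. With $\lambda=1$, $p=q\equiv\mathbf e_n$ and $\gamma=0$, it satisfies the conditions of [19]. It also satisfies Pontryagin's condition over $U$ and the sign condition of [2].

For any multiplier of Theorem 6.1 we have $\dot p=0$ and $\sum_iq^i\equiv1$. By (6.3), $q^1\ge\dots\ge q^n$ a.e., so $q^1\ge1/n$. Condition (6.5) then forces $|u|=1$ a.e. The theorem thus selects exactly the optimal controls. For them, $q\equiv(1/n,\dots,1/n)$ on $[0,T)$ and $\gamma^j(\{T\})=-\sqrt2\,j/n$. In particular, the negative measures cannot be omitted.

If the robot starts an arbitrarily small distance behind the loads, then $u\equiv0$ is a true local minimizer. No system of necessary conditions that is preserved under limits of initial points can therefore reject $u\equiv0$ at $x_0=0$.

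**Example 7.2 (the need for a common multiplier).** Let

$$C=\{x\in\mathbb R^3\mid x^1\le0,\ x^2\le0\},\quad x_0=0,\quad g=(-u,u,-u),\quad U=[-1,1],$$

and $\varphi(x)=x^1+x^2+x^3$. The control $u\equiv0$ is not locally optimal, since $u\equiv-\varepsilon$ has cost $-2\varepsilon T$.

For $u\equiv0$ we have $q(T)=(-1,-1,-1)$ and $q^3\equiv-1$. Pontryagin's condition requires $q^1-q^2=1$ a.e. The choice $q=(0,-1,-1)$ on $[0,T)$ satisfies this together with the sign condition of [2]. The choice $q=(1,0,-1)$ satisfies Theorem 6.4.

However, no multiplier satisfies Theorem 6.1. On the jump path at $T$, each of $|Q^1|$ and $|Q^2|$ is nondecreasing and vanishes somewhere. Hence $q(T-)=(0,0,-1)$. Since $|q|$ is nondecreasing, $q^1=q^2=0$ on $[0,T)$, which contradicts $q^1-q^2=1$.

**Example 7.3 (pressing against a wall).** Let

$$C=\{x\in\mathbb R^2\mid x^1\le0\},\quad x_0=0,\quad g=(-u,-x^1),\quad U=[-1,1],\quad\varphi(x)=x^2 .$$

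The cost is $\int_0^Tx^1\,dt$, and $u\equiv1$ maximizes it. Nevertheless, this control satisfies every condition of Theorem 6.1 other than (6.6), with $q\equiv(0,-1)$ and $d\gamma=-dt$. Complementarity and transversality force this choice on $(0,T]$. Corollary 6.3(ii), applied with $\tilde u\equiv-1$, requires $\gamma\ge0$ on $(0,T)$ and so rejects the control. The high-order conditions therefore do not follow from the others.
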